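# The number of *h*-samples in least trimmed squares regression through the origin

Claude

*Autonomous unpublished manuscript*

**Abstract:** The exact least trimmed squares slope can be found by following the set of the $h$ smallest absolute residuals as the slope varies. We study the expected number of changes of this set for an arbitrary fixed design. When $h/n$ stays away from 0 and 1, we determine its largest possible order in three error models. It is $n$ for i.i.d. errors from a fixed law with regular tails, such as the normal. It is $n\log n/\log\log n$ for i.i.d. errors with an arbitrary symmetric unimodal density, which may depend on $n$. It is $n\log n$ for independent errors that are unimodal at zero, and this order is attained by normal errors with unequal variances. The same orders hold for the number of planar $k$-sets of the data.

*Keywords:* Absolute dual plot; $k$-sets; Least trimmed squares; Unimodality

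## 1. Introduction

Consider regression through the origin,

$$y_i=\beta_0x_i+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the design $x_1,\dots,x_n$ is fixed and the errors are independent and have densities. Put $r_i(\beta)=y_i-\beta x_i$. For $1\le h<n$, the *$h$-sample* $H(\beta)$ is the set of indices of the $h$ smallest values $|r_i(\beta)|$. The least trimmed squares (LTS) estimate of Rousseeuw (1985) minimizes $\sum_{i\in H(\beta)}r_i(\beta)^2$.

Hössjer (1995) showed that the LTS estimate is the least squares fit of one of these $h$-samples. He computed it by sweeping the *absolute dual plot*, which consists of the curves $\beta\mapsto|r_i(\beta)|$. If the $|x_i|$ are distinct, the curves have $n(n-1)$ intersection points. A new fit is needed only at those where $H(\beta)$ changes, and we denote their number by $N_h$. Hössjer suggested, without proof, that they make up a fraction of about $1/n$. We ask for which errors this is true, whatever the design.

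For deterministic data this is a form of the $k$-set problem. Dey (1998) gives $N_h=O(n^{4/3})$, and a small power saving for halving lines has been announced by OpenAI (2026). The examples of Tóth (2001), translated far to the right, have $N_h\ge ne^{c\sqrt{\log n}}$ with $h$ about $n/2$. For i.i.d. points in the plane, Bárány and Steiger (1994) proved a linear bound on the expected number of $k$-sets for circularly symmetric laws and for uniform laws on convex bodies. Leroux and Rademacher (2023) proved $O(nk^{1/4})$ for all laws that give lines measure zero. They also quote from Clarkson (2004) a linear bound for independent coordinates. We shall see that no such bound holds with a constant independent of the distribution.

We obtain the following orders for the largest possible value of $EN_h$.

| Errors | Order | Section |
|---|---|---|
| i.i.d. from a fixed law satisfying the tail condition (3.1) | $n$ | 3 |
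| independent, each unimodal at 0 | $n\log n$ | 4 |
| i.i.d., symmetric and unimodal at 0 | $n\log n/\log\log n$ | 5 |

The upper bounds hold for every design and every $h$. The lower bounds assume $\epsilon n\le h\le(1-\epsilon)n$, and in the last two rows they use designs and error laws that depend on $n$. Thus the $1/n$ rule is right for the usual error laws, but it does not hold uniformly even over scale mixtures of normals. Section 2 contains the counting tools. Consequences for $k$-sets and for computation are given in Section 6.

## 2. Jumps

### 2.1. Levels and covered points

We may take $\beta_0=0$, and we ignore events of probability zero. A sufficiently small perturbation of the design cannot decrease $N_h$. By Fatou's lemma, it is therefore enough to prove upper bounds for distinct nonzero $|x_i|$. Since we can change the sign of the design, it is also enough to count changes with $\beta>0$.

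List the $2n$ points $\pm(x_i,e_i)$ as $P_j=(X_j,Y_j)$, with $X_1<\dots<X_{2n}$, and let $f_j$ be the density of $Y_j$. Let $t_g(\beta)$ be the $g$-th smallest absolute residual. A *level* is given by $g\in\{1,\dots,n\}$ and a sign, and we put

$$\ell_\beta(x)=\beta x\pm t_g(\beta),\qquad k=n\pm g .$$

The $k$ points with the smallest values of $Y_j-\beta X_j$ are called *covered*, with ties resolved by right continuity in $\beta$. Points strictly below $\ell_\beta$ are covered, and points strictly above it are not.

When the covered set changes, two points $P_i,P_j$ with $i<j$ lie on $\ell_\beta$, and $P_j$ replaces $P_i$. We call this a *jump* from $i$ to $j$. Unless we say otherwise, $g=h$. For either sign, the jumps then correspond one-to-one to the changes of $H(\beta)$. Reflection in the origin interchanges the two signs.

Every jump goes upwards and to the right. As in Lovász (1971), it follows that

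$$\text{at most $2n$ jumps cross any given horizontal or vertical line.} \tag{2.1}$$

Let $\ell^{j}_\beta$ be the line obtained by deleting the observation that produces $P_j$ and using the $h$-th smallest remaining absolute residual. This line is independent of $Y_j$. For each $\beta$ it equals the line of level $h$ or $h+1$ with the same sign. It passes through one of the remaining points, $P_p$ say, so $\partial\ell^j_\beta(X_j)/\partial\beta=X_j-X_p$.

A jump into $j$ occurs exactly when $\ell^j_\beta(X_j)$ passes $Y_j$ upwards. The jump then comes from $p$, and $\ell^j_\beta=\ell_\beta$. Let $\mathcal A$ be any condition on the line and the starting point of a jump. By a change of variables, the conditional expected number of jumps into $j$ that satisfy $\mathcal A$, given the other observations, is

$$\int_0^\infty \mathbf 1\{(\ell^j_\beta,p)\text{ satisfies }\mathcal A\}\,(X_j-X_p)_+\,f_j\big(\ell^j_\beta(X_j)\big)\,d\beta . \tag{2.2}$$

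### 2.2. Two counting bounds

Call a jump from $i$ to $j$ *positive* if $Y_i>0$. By (2.1) and reflection, it suffices to count the positive jumps for both signs. Let $z(\beta)$ be the zero of $\ell_\beta$, and let $s=s(\beta)$ be the least index with $X_s>z(\beta)$. A positive jump has $s\le i<j$.

A density is *unimodal at 0* if it is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.

**Proposition 1.** *Suppose that $f_j$ is unimodal at 0. For fixed $a<j$ and $0<y\le\infty$, the expected number of jumps into $j$ with $s\le a\le i$ and $Y_j\le y$ is at most $P(0<Y_j\le y)$.*

**Proof.** Put $u=X_j-X_a$. In (2.2) we have $X_j-X_p\le u$ and $\beta u\le\ell^j_\beta(X_j)\le y$. The integrand is thus at most $uf_j(\beta u)\mathbf 1\{\beta u\le y\}$. □

**Proposition 2.** *Divide the indices into blocks of consecutive integers. There are at most $6n$ positive jumps for which $s$ and $i$ lie in the same block and $j$ lies in another.*

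**Proof.** Fix a block $B=\{u+1,\dots,v\}$, and put $X_0=-\infty$. Let $c(\beta)$ be the number of covered points of $B$ above the horizontal axis. We have $s\in B$ exactly when $X_u\le z(\beta)<X_v$, which defines finitely many intervals of $\beta$. On these intervals, each jump to be counted decreases $c$, and $c$ increases only at jumps into $B$ from below the axis.

As $z$ is continuous, the end of one interval and the start of the next both have $z=X_v$ or both have $z=X_u$. In the first case $c=0$ at both times. In the second, $c$ is determined by the line $\beta(x-X_u)$, and along these lines it is nondecreasing in $\beta$. The total gain of $c$ between the intervals is therefore at most $|B|$, and so is its initial value.

The count for $B$ is thus at most $2|B|$ plus the number of jumps into $B$ across the axis. Sum over the blocks and use (2.1). □

## 3. Errors with regular tails

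Let the errors have a common distribution function $F$ and density $f$, and put $G(v)=P(|e_1|\ge v)$. Assume that for some $K$ and $0<\gamma<1$,

$$f\le K\min(F,1-F)^\gamma,\qquad \int_0^\infty G(v)^\gamma\,dv<\infty . \tag{3.1}$$

This includes the normal, Laplace and logistic laws, all finite mixtures of normals, and Student's law with more than one degree of freedom.

**Theorem 1.** *Under (3.1), $EN_h\le C_Fn$ for every design and every $h$, where $C_F$ depends only on $F$. If the $|x_i|$ are distinct, then also $EN_h\ge 2h(n-h)/n$.*

**Proof.** The set $H(0)$ is uniformly distributed, while $H(\pm\infty)$ is deterministic. Each change replaces one index, and the lower bound follows.

For the upper bound put $c=2n-k$. By (2.1), at most $2n$ jumps have $i\le c<j$. Reflection turns jumps with $j\le c$ into jumps with $i>c$ for the other sign, so we need only count the latter. For $j>c+1$ put $u=X_j-X_{c+1}$. By (2.2), their expected number is at most

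$$\sum_{j>c+1}\int_0^\infty u\,Ef_j\big(\ell^j_\beta(X_j)\big)\,d\beta . \tag{3.2}$$

Fix $j$ and $\beta$, and write $\ell=\ell^j_\beta$ and $v=\beta u$. If $\ell(X_j)\ge v/2$, then $f_j(\ell(X_j))\le KG(v/2)^\gamma$. Let $\mathcal E$ be the opposite event. On $\mathcal E$ we have $\ell(X_{c+1})<-v/2$.

Let $A$ be the number of observations with $|e_l|\ge v/2$. On $\mathcal E$, at most $A$ points with index at most $c$ lie on or below $\ell$. Altogether at least $k$ points lie on or below $\ell$, and exactly $k$ indices exceed $c$. Hence at most $A$ points with index greater than $c$ lie above $\ell$. Moreover $A\ge1$, since either $|Y_{c+1}|\ge v/2$ or $P_{c+1}$ lies above $\ell$.

Consider the points among $P_{c+1},\dots,P_j$ that carry the same sign in $\pm(x_l,e_l)$ as $P_j$, and let $n_j$ be their number. Their ordinates are i.i.d., with distribution function $F_j$ say. For $0<\tau<1$, let $D_\tau$ count those with $1-F_j(Y)<\tau$. Put $q=1-F_j(\ell(X_j))$. If $q\ge\tau$, all the points counted by $D_\tau$ lie above $\ell$. Therefore

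$$P(\mathcal E,\,q\ge\tau)\le P\big(A\ge\max(1,D_\tau)\big)\le E\,\frac{2A}{1+D_\tau}\le\frac{2nG(v/2)}{n_j\tau}.$$

For the last step, write $A$ as a sum of $n$ indicators. For each of them, $D_\tau$ is bounded below by a $\mathrm{Bin}(n_j-1,\tau)$ variable $D'$ that is independent of it, and $E(1+D')^{-1}\le1/(n_j\tau)$.

Integrating the minimum of this bound and 1 against $\gamma\tau^{\gamma-1}d\tau$ gives $E[q^\gamma\mathbf 1_{\mathcal E}]\le(2nG(v/2)/n_j)^\gamma/(1-\gamma)$. By (3.1),

$$Ef_j(\ell(X_j))\le KG(v/2)^\gamma\Big(1+\frac{(2n/n_j)^\gamma}{1-\gamma}\Big).$$

Insert this in (3.2), where $u\,d\beta=dv$. Each of the values $1,\dots,n$ occurs at most twice as $n_j$, so the sum is $O(n)$. □

## 4. Unimodal errors with different distributions

**Theorem 2.** *If every error density is unimodal at 0, then $EN_h\le Cn\log n$ for every design and every $h$, with an absolute constant $C$. Conversely, fix $0<\epsilon\le\frac12$. For large $n$ and $\epsilon n\le h\le(1-\epsilon)n$, there are a design and centred normal errors with unequal variances such that $EN_h\ge c_\epsilon n\log n$.*

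### 4.1. The upper bound

The upper bound is the case $2n\le W<4n$ of the following result.

**Proposition 3.** *Suppose that every error density is unimodal at 0, and let $W\ge2$ be a power of two. The expected number of positive jumps with $j-i\le W$ is $O(n\log W)$.*

**Proof.** Use dyadic blocks of lengths $1,2,\dots,W$. Suppose first that $s$ and $j$ lie in the same block of length $W$, and take the smallest dyadic block containing both. They lie in different halves of it.

If $i$ is in the left half, Proposition 2 counts the jump. Otherwise the first index $a$ of the right half satisfies $s\le a\le i$. It is determined by $j$ and the block length, so Proposition 1 applies. Each block length thus contributes $O(n)$.

Now suppose that $s$ and $j$ lie in different blocks of length $W$. If $i$ is in the block of $s$, use Proposition 2. If not, use Proposition 1 with $a$ the first index of the block of $i$. Given $j$, there are at most two such $a$. □

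### 4.2. The lower bound

We place many observations at each of a small number of *sites*. Bárány and Steiger (1994) likewise built their lower bound from a deterministic configuration.

**Proposition 4.** *Let $\ell_1,\dots,\ell_T$ be fixed lines with increasing positive slopes, and let $B_t$ be the set of observations $(x_i,e_i)$ above $\ell_t$. Suppose that $E|B_t|=h+O(\sqrt n)$ uniformly in $t$. After a sufficiently large constant has been added to all $x_i$,*

$$EN_h\ge\sum_{t<T}E|B_t\setminus B_{t+1}|-O(T\sqrt n).$$

**Proof.** At the slope of $\ell_t$, the set of the $h$ largest signed residuals differs from $B_t$ in $||B_t|-h|$ elements. This number has expectation $O(\sqrt n)$, since $\operatorname{Var}|B_t|\le n$. As the added constant grows, the probability tends to one that all residuals at the $T$ slopes are negative. The $h$ largest then form the $h$-sample. Finally, each change replaces one index. □

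It suffices to use at most $\epsilon n$ observations and to keep $E|B_t|$ constant up to $O(\sqrt n)$. The remaining observations can be put far to the left and far to the right, in the numbers needed to bring this constant to $h$.

Both of our constructions have a parameter $\lambda$, which tends to infinity with $n$ fixed. Take a centred normal error with standard deviation $\lambda^\eta$ and a threshold asymptotic to $\pm\lambda^\kappa$. The probability that the error is below the threshold tends to $\frac12$ if $\kappa<\eta$. If $\kappa>\eta$, it tends to 1 or 0, according to the sign.

The first construction adapts the doubling idea of Erdős et al. (1973). Let $m=\lfloor\frac14\log_2n\rfloor$. For an integer $0\le w<2^{m+1}$ with binary digits $w_m\cdots w_0$, put

$$\theta(w)=\sum_i(1+w_i)3^i,\qquad D_i(w)=\sum_{r>i}(1-w_r)3^r-3^i,$$

$$x(w)=\sum_iw_i\lambda^{-D_i(w)},\qquad \eta(w)=2\sum_iw_i3^i .$$

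Site $w$ has abscissa $x(w)$ and standard deviation $\lambda^{\eta(w)}$. For $w<2^m$, use the line $\ell_w(x)=\lambda^{\theta(w)+1/2}(x-x(w))$. The slopes increase with $w$.

Let $i$ be the highest digit in which $v$ and $w$ differ. Since $D_r>D_i$ for $r<i$, we have $x(v)-x(w)\sim(v_i-w_i)\lambda^{-D_i(w)}$. Hence $|\ell_w(x(v))|/\lambda^{\eta(v)}\sim\lambda^{\xi+1/2}$, where

$$\xi=3^{i+1}\mathbf 1\{v<w\}+\sum_{r<i}(1+w_r-2v_r)3^r .$$

If $v<w$, then $\xi>0$. If $v>w$, the sign of $\xi$ is that of its highest nonzero term. So $\xi<0$ exactly when $w$ has a zero digit below $i$ and $v_r=\dots=v_{i-1}=1$, where $r$ is the highest such digit.

Call $v>w$ *full* for $w$ if $\xi\ge0$. Each zero digit $i$ of $w$ gives $2^i-2^r$ full sites, where $r$ is the next lower zero digit, and the lowest zero digit gives $2^i$. The sum telescopes to $2^m$.

An observation at $v$ lies below $\ell_w$ with limiting probability 0 if $v<w$, 1 if $v$ is full, and $\frac12$ otherwise. These probabilities add up to a constant minus $w/2$.

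To compensate, add sites $u=0,\dots,2^m-1$ with common abscissa $X=\lambda^{3^{m+1}}$ and standard deviations $X\lambda^{\theta(u)}$. Their limiting probabilities are 1 for $u\le w$ and $\frac12$ for $u>w$. The total over all sites no longer depends on $w$. Put $\nu=\lfloor\epsilon n/(3\cdot2^m)\rfloor$ observations at each site.

Suppose that $w$ ends in exactly $r$ ones, $1\le r<m$, and let $i$ be its lowest zero digit above digit $r$. Among the sites that first differ from $w$ in digit $i$, there are $2^r$ that are not full for $w$ and $2^{r-1}$ that are not full for $w+1$. So at least $2^{r-1}$ sites become full. There are $2^{m-1-r}$ such $w$ for each $r$. The sum in Proposition 4 therefore has limit at least $\nu(m-1)2^{m-3}$, which is of order $\epsilon n\log n$. As $T\le n^{1/4}$, Theorem 2 follows. □

## 5. Unimodal errors with a common distribution

**Theorem 3.** *If $n\ge3$ and the errors have a common density that is symmetric and unimodal at 0, then*

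$$EN_h\le C\,\frac{n\log n}{\log\log n}$$

*for every design and every $h$, with an absolute constant $C$. Conversely, fix $0<\epsilon\le\frac12$. For large $n$ and $\epsilon n\le h\le(1-\epsilon)n$, there are a design and i.i.d. errors from a finite mixture of centred normals such that $EN_h\ge c_\epsilon n\log n/\log\log n$.*

### 5.1. The upper bound

We may assume that $n$ is large. Put $L=\log n$, and let $b$ be the power of two with $L^{1/16}\le b<2L^{1/16}$. Put $M=b^8$ and $w_0=ML^2$, and let $W_0$ be the least power of two with $W_0\ge Mw_0$. Below, $W$ ranges over the powers of two in $[W_0,2n]$.

All $Y_j$ have the same density $f$. Divide $(0,\infty)$ into $M$ intervals $(y',y'']$ of probability $1/(2M)$, called *bands*. The first $M/b^2$ bands form the *low zone* $(0,y^*]$, which has probability $1/(2b^2)$.

For a band $R$ above $y^*$ and $j>W$, we say that a line $\ell$ *visits* $(j,W,R)$ if

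$$\ell(X_j)\in R,\qquad \ell(X_{j-W})>y^*,\qquad s>j-3bW,$$

where $s$ is computed from $\ell$. The next result is where the common distribution matters.

**Proposition 5.** *For any level, let $V$ be the number of triples visited by $\ell_\beta$ for some $\beta>0$. Then $EV=O(b^5nL+nM^2\log b)$.*

**Proof.** A run of $w$ consecutive indices involves at least $w/2$ independent observations. By Chernoff's bound, with probability $1-O(1/n)$ every run of length $w\ge w_0$ contains at least $w/(8M)$ points of each band. It then contains at least $w/(8b^2)$ points of the low zone. Since always $V=O(nLM)$, we may assume this event.

Let $c(\beta)$ be the number of covered points in the low zone. By (2.1) it changes at most $4n$ times. Let $\nu(j)$ be the number of points in the low zone with index at least $j$. When $(j,W,R)$ is visited, the low points with index at least $j-W$ are covered, and those with index at most $j-3bW$ are not. Thus

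$$W/(8b^2)\le c(\beta)-\nu(j)\le3bW.$$

For each $W$, divide the $\beta$-axis into $O(b^2n/W)$ intervals $J$, on each of which $c$ varies by at most $W/(16b^2)$. Let $I_J$ be the smallest index interval containing every $j$ for which some $(j,W,R)$ is visited during $J$. As $\nu$ is monotone,

$$W/(16b^2)\le c(\beta)-\nu(l)\le4bW\qquad(l\in I_J,\ \beta\in J). \tag{5.1}$$

So $I_J$ contains $O(bW)$ low points, and $|I_J|=O(b^3W)$.

Let $I_{J,R}$ consist of those $j\in I_J$ for which $\ell_\beta(X_j)$ is below $R$ at some time in $J$ and above $R$ at another. This is an index interval, because the lines are increasing. For each $j$, all bands visited during $J$ except the lowest and the highest have $j\in I_{J,R}$. If $n_{J,R}$ is the number of points of $R$ with index in $I_{J,R}$, it follows that

$$V\le\sum_{W,J}\Big(2|I_J|+\sum_R\big(w_0+8Mn_{J,R}\big)\Big)=O(b^5nL)+8M\sum_{W,J,R}n_{J,R}. \tag{5.2}$$

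Write $I_{J,R}=\{u,\dots,v\}$. At some time in $J$, no point of $R$ with index at most $v$ is covered. At another, every point of $R$ with index at least $u$ is covered. Take a point $P_l$ counted by $n_{J,R}$, and suppose it is the $r$-th point of $R$ from the right. At some jump in $J$, the number of covered points of $R$ must pass between $r-1$ and $r$. Charge $(W,J,R,l)$ to this jump.

The jump crosses a band boundary, so by (2.1) there are $O(nM)$ possible jumps. Given the jump, there are at most two choices of $R$, and these determine $r$ and $l$. Then (5.1) leaves $O(\log b)$ choices of $W$, each of which determines $J$. The last sum in (5.2) is therefore $O(nM\log b)$. □

We now count the positive jumps. Put $d=j-i$ and $d'=i-s$. The jumps with $d<W_0$ contribute $O(n\log L)$, by Proposition 3. Those that cross a band boundary contribute $O(nM)$. The others fall into three classes.

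**1.** *Jumps with $d\ge2bd'$.* Let $w$ be the largest number of the form $2b^r$ with $w\le d$. Then $d'\le w/2$. Take two partitions into blocks of length $w$, shifted by $w/2$ relative to each other. In one of them $s$ and $i$ share a block, which does not contain $j$. Proposition 2 gives a total of $O(nL/\log b)$.

**2.** *Jumps with $d'\ge bd$.* Let $w$ be the least power of $b$ with $w\ge d$, so that $w\le d'$. The largest multiple $a$ of $w$ with $a\le i$ satisfies $s\le a$ and $j-a<2w$. Given $j$ and $w$, there are at most two such $a$. Proposition 1 gives $O(nL/\log b)$.

**3.** *Jumps with $d/(2b)<d'<bd$.* Choose $W$ with $W\le d<2W$, and let $a$ be the largest multiple of $W/(2b)$ with $a\le i$. Then $s\le a\le i$, and there are $O(b)$ choices of $a$ for given $(j,W)$. By Proposition 1, the jumps of this class in the low zone contribute $O(nL/b)$.

Each remaining jump has both ends in one band $R=(y',y'']$ above $y^*$, and its line visits $(j,W,R)$. Fix $j,W,a,R$ and apply (2.2). Write $v=\beta(X_j-X_a)$ and $y=\ell^j_\beta(X_j)$, so that $y-Y_p\le v\le y$. Since $f$ is nonincreasing on $(0,\infty)$, we have $(y-Y_p)f(y)\le1/(2M)$. The integrand times $d\beta$ is thus at most

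$$\min\Big(\frac1{2M},\,vf(y)\Big)\frac{dv}{v}.$$

For $v\in R$ use $f(y)\le f(v)$, and for $v\le y'$ use $f(y)\le f(y')\le1/(2y')$. The integral is at most $(2+\log M)/(2M)$. It vanishes unless some $\ell^j_\beta$ visits $(j,W,R)$, and in that case level $h$ or $h+1$ visits this triple. By Proposition 5, these jumps contribute

$$O\Big(b\,\frac{\log M}{M}\,\big(b^5nL+nM^2\log b\big)\Big)=O\Big(\frac{nL\log b}{b^2}+nb^9\log^2b\Big).$$

All the contributions are $O(nL/\log L)$, which proves the upper bound. □

### 5.2. The lower bound

Let $m$ be the largest integer with $(m^2+1)^m\le n^{1/4}$, so that $m$ is of order $\log n/\log\log n$. Put $Q=m^2$, $\Gamma=Q+1$ and $\rho=1-1/m$. Define probabilities $\pi_q=\rho^q/m$ for $0\le q<Q$ and $\pi_Q=\rho^Q$, and write $\Pi(q)=\sum_{r<q}\pi_r$. They satisfy

$$\pi_{q+1}+\dots+\pi_Q=(m-1)\pi_q\qquad(q<Q). \tag{5.3}$$

The sites are the words $v\in\{0,\dots,Q\}^m$, in lexicographic order. Put $\pi^d(v)=\pi_{v_1}\cdots\pi_{v_d}$, and give $v$ the weight $\pi^m(v)$. Define

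$$\theta(v)=\sum_{i\le m}v_i\Gamma^{m-i},\qquad D_d(v)=d\,\Gamma^m+\sum_{i\le d}v_i\Gamma^{m-i},$$

$$x(v)=\sum_{d\le m}\ \sum_{q<v_d}\lambda^{-D_d(v_1,\dots,v_{d-1},q)} .$$

Call a word $w$ *regular* if all its letters are less than $Q$. For regular $w$, use the line $\ell_w(x)=\lambda^{\theta(w)}(x-x(w))$.

Let $v$ and $w$ first differ in position $d$. Then $|x(v)-x(w)|\sim\lambda^{-D_d(\min(v,w))}$, and $x$ increases with the word. Hence $|\ell_w(x(v))|\sim\lambda^\kappa$ for an integer $\kappa$ with $-m\Gamma^m\le\kappa\le-1$. If $v>w$, then

$$\kappa=\sum_{i>d}w_i\Gamma^{m-i}-d\,\Gamma^m. \tag{5.4}$$

The error law is a mixture of centred normals with standard deviations $\lambda^\eta$. It has three groups of components, each of total weight $\frac13$:

- one *narrow* component, with $\eta=-m\Gamma^m-\frac12$;
- *middle* components $(r,q)$, for $1\le r<m$ and $0\le q\le Q$, with weight $\pi_q/(3(m-1))$ and $\eta=(q+1)\Gamma^{m-r-1}-r\Gamma^m-\frac12$;
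- *wide* components, with $\eta\ge-\frac12$, to be specified later.

Let $p_w(v)$ be the limiting probability that an observation at $v$ lies below $\ell_w$. It does not depend on the choice of the wide components. For $v>w$, (5.4) shows that $\kappa$ exceeds the exponent of $(r,q)$ exactly when $r>d$, or $r=d$ and $q<w_{d+1}$. Thus

$$p_w(v)=\frac23+\frac{(m-1-d)_+}{6(m-1)}+o_w(v),\qquad o_w(v)=\frac{\Pi(w_{d+1})}{6(m-1)}, \tag{5.5}$$

where we set $o_w(v)=0$ if $d=m$ or $v\le w$. Also $p_w(w)=\frac12$. For $w>v$, the value $p_w(v)$ is at most $\frac13$, and it is nonincreasing in $w$ because $\ell_w(x(v))$ decreases.

We claim that $A(w)=\sum_v\pi^m(v)p_w(v)$ is nonincreasing over the regular words. As $w$ increases towards $v$, the position $d$ cannot decrease. Therefore

$$p_w(v)-o_w(v)+\tfrac16\mathbf 1\{v<w\} \tag{5.6}$$

is nonincreasing in $w$ for every $v$. By (5.3), the sites $v>w$ that first differ from $w$ in position $d$ have total weight $(m-1)\pi^d(w)$. It follows that

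$$\sum_v\pi^m(v)o_w(v)=\frac16\sum_{d=1}^{m-1}\pi^d(w)\Pi(w_{d+1})=\frac16\Big(\sum_{v<w}\pi^m(v)-\Pi(w_1)\Big).$$

So $A(w)$ is the weighted sum of (5.6) minus $\Pi(w_1)/6$, and the claim is proved.

For each regular $w$ with a regular predecessor $w^-$, take a wide component with $\eta=\theta(w)-\frac12$ and weight $(A(w^-)-A(w))/3$. Give the remaining wide weight the exponent $\Gamma^m$. Add one site of weight 6 at $x=1$, where $\ell_w(1)\sim\lambda^{\theta(w)}$. Its limiting probability is a constant minus $A(w)/6$, so the weighted total over all sites is constant.

Put $\nu=\lfloor\epsilon n/7\rfloor$, and give each site $\nu$ times its weight in observations, rounded down. There are at most $n^{1/4}$ lines, and rounding changes each expected count by at most $n^{1/4}$. Hence Proposition 4 applies for large $\lambda$.

Suppose that $w$ and the next regular word first differ in position $d+1$, where $1\le d<m$. At the sites $v>w$ that first differ from $w$ in position $d$, the probability (5.5) increases by $\pi_{w_{d+1}}/(6(m-1))$. The weighted increase is $\pi^{d+1}(w)/6$.

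Every prefix $(w_1,\dots,w_{d+1})$ with letters at most $Q-2$ occurs in this way. For each $d$, the increases thus add up to at least $(1-m\rho^{Q-1})/6$, which exceeds $\frac1{12}$ for large $m$. Proposition 4 gives $EN_h\ge\nu(m-1)/12-O(n^{3/4})$, and Theorem 3 is proved. □

## 6. Concluding remarks

Let $N'_h$ be the number of changes of the set of the $h$ smallest *signed* residuals. This is the corresponding quantity for the ordinary dual plot, which is used when the model has an intercept. Theorems 1–3 also hold for $N'_h$. For the upper bounds, translate the design far to the left when $\beta>0$, and far to the right when $\beta<0$. At any finite set of such slopes all residuals become positive, and Fatou's lemma gives $EN'_h\le2\sup EN_h$, the supremum being over designs. The lower bounds are obtained before the translation in Proposition 4.

The number of $k$-sets of the points $(x_i,y_i)$ lies between $N'_k$ and $N'_k+N'_{n-k}+2$, so it has the same three orders. Conditioning on the abscissae, we find that a sample from a product measure with one symmetric unimodal marginal density has $O(n\log n/\log\log n)$ $k$-sets on average. This is sharp for $k$ proportional to $n$ and bounded away from it by a fixed fraction. Indeed, the proof of Proposition 4 is unchanged if the abscissae are drawn independently from a slightly smoothed version of the design in Section 5.2. That product measure depends on $n$. We have not determined the largest growth rate for a single fixed measure.

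The bounds also control computation. Suppose that $2\le h<n$ and that the $|x_i|$ are distinct and nonzero. The curve $t_h$ is a level with $N_{h-1}+N_h$ vertices in an arrangement of $2n$ lines. The method of Edelsbrunner and Welzl (1986) traces it in $O((n+N_{h-1}+N_h)\log^2n)$ operations, and each least squares fit is updated in constant time, as in Hössjer (1995). The exact LTS slope in (1.1) is therefore found in expected time $O(n\log^2n)$ under (3.1), and $O(n\log^3n)$ for independent errors unimodal at zero. No condition on the leverage of the design points is needed.

Finally, the upper bounds use randomness in every response. They do not cover samples in which a positive fraction of the responses has been replaced by arbitrary fixed values.
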